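\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\def\R{{\mathbb R}}
\def\CE{\mathbf{E}}
\def\mG{\mathcal{G}}
\def\mS{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Blockwise Adaptivity: What Each Block Costs\\ in Stability and in Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blockwise adaptive methods keep one adaptive stepsize for each block of parameters.
They were proposed in the hope that fewer stepsizes generalize better, but it has remained
unclear how generalization depends on the number of blocks $B$. In this paper, we determine
the worst-case dependence for blockwise Adagrad on smooth convex losses, in any dimension and
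up to factors polynomial in the number of iterations $T$. First, when the stepsizes decay by a
constant factor, uniform stability on $n$ examples grows as $\exp(\Theta(B^{2/3}T^{1/3}))/n$
until it saturates. Two blocks are thus enough to lose stability in $O(\log^3 n)$ iterations.
Second, with few blocks the method generalizes nonetheless. If the stepsizes decay by a factor
of at most $\kappa$, the number of examples needed to prevent overfitting is $\kappa^{(B-1)/2}$,
with matching upper and lower bounds. Third, this exponential cost comes from the form of the
update. With the same stepsize rule, dual averaging needs a number of examples that is nearly
linear in $B$.
\end{abstract}

\section{Introduction}

Adaptive gradient methods such as Adagrad \cite{duchi} often train faster than stochastic
gradient descent (SGD), yet they can generalize worse \cite{wilson}. Zheng and Kwok \cite{zheng}
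proposed a compromise: partition the parameters into $B$ blocks and let each block share one
adaptive stepsize. Such sharing has since been used to train language models \cite{adammini},
and its effect on convergence has been analyzed \cite{xie}.

Its effect on generalization, which was the original motivation, is much less understood.
Zheng and Kwok approach it through uniform stability, comparing two runs on samples that differ
in one example. However, their bound \cite[Proposition~2]{zheng} still contains the distance
between the two runs and the difference between their stepsizes. Each of these quantities feeds
the other. This leaves two questions open, even for the smooth convex losses on which SGD is
known to be stable \cite{hardt}. How stable is blockwise adaptivity? And does a smaller number
of blocks protect against overfitting?

In this paper, we answer both questions for their blockwise adaptive gradient method (BAG) on
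smooth convex losses. Let $n$ be the sample size, $T$ the number of iterations, and $\kappa$
the factor by which a stepsize may decay during training.
\begin{itemize}
\item \emph{Stability.} For constant $\kappa$ and $2\le B\lesssim T$, the effect of one example
is magnified by $\exp(\Theta(B^{2/3}T^{1/3}))$ in the worst case
(Theorems~\ref{thm:stab-up} and~\ref{thm:stab-low}). Hence, uniform stability cannot explain
generalization beyond polylogarithmic time, even with two blocks.
\item \emph{Generalization.} A different argument shows that $\kappa^{(B-1)/2}\,\mathrm{poly}(T)$
examples prevent overfitting, whatever the dimension (Theorem~\ref{thm:gen-up}). With
$\kappa^{(B-1)/2}$ examples or fewer, BAG can overfit in $\mathrm{poly}(B,\kappa)$ iterations
(Theorem~\ref{thm:gen-low}). Each block therefore multiplies the sample complexity by
$\sqrt{\kappa}$. On our hard problem, merging blocks removes the overfitting
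(Corollary~\ref{cor:merge}).
\item \emph{A remedy.} In dual-averaging form, the dependence on $B$ drops from exponential to
nearly linear, and the blockwise regret bound is kept (Theorem~\ref{thm:lazy}).
\end{itemize}
The upper bounds allow arbitrary block sizes and mini-batches. The lower bounds are for
unmodified full-batch BAG, with block sizes of our choosing.

{\bf Notations}. We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and
$\|x\|_Q^2=x^TQx$. The coordinates $[d]$ are partitioned into $\mG_1,\dots,\mG_B$ of sizes
$d_1,\dots,d_B$, and $x_{\mG_b}$ is the part of $x$ in block $b$. We set
$\|g_{1:T,\mG_b}\|^2=\sum_{t\le T}\|g_{t,\mG_b}\|^2$. The indicator vector of a set $S$ is $1_S$.
The letters $c$ and $C$ denote positive universal constants, and $\tilde O$ hides logarithms.

\section{Related Work}

Uniform stability was introduced in \cite{bousquet02}. For convex, $L$-smooth and $G$-Lipschitz
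losses, SGD with stepsize $\alpha\le 2/L$ is $2\alpha G^2T/n$-uniformly stable \cite{hardt}.
In contrast, Nesterov's method can be exponentially unstable \cite{attia}, and mirror descent
can be exponentially sensitive to its initialization \cite{vansover}.

For adaptive methods, Nguyen et al.\ \cite{nguyen} analyze a coupled recursion for the iterates
and the accumulators. They do not need convexity, but their explicit bounds use a base stepsize
of order $1/t$ and have exponents that depend on the problem. Lei \cite{lei} obtains
dimension-free bounds for a single adaptive stepsize when $T\ll n$. Vary et al.\ \cite{vary}
study multi-pass SGD with a given preconditioner. Wilson et al.\ \cite{wilson} give a least
squares problem on which coordinate-wise methods generalize poorly. To our knowledge, no earlier
work gives a tight dependence of stability or sample complexity on the number of blocks.

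Our proofs borrow several ideas. Theorem~\ref{thm:gen-up} rests on the high-probability theory
of stable algorithms \cite{feldman,bkz}. Combining stability with a complexity measure is in the
spirit of \cite{foster}. In Theorem~\ref{thm:gen-low}, the penalty that vanishes on the sample
goes back to \cite{shalev}. Steering gradient descent into such a penalty, by storing the sample
in the iterate and then decoding it, was developed for nonsmooth losses in
\cite{amir,schliserman}. Turning a vector by many small contractions is a standard device in the
study of products of projections \cite{kopecka}. Our Lemma~\ref{lem:clock} is an explicit
instance of smooth convex interpolation \cite{taylor}. Finally, the dual-averaging form of
Adagrad and its regret analysis are classical \cite{duchi,mcmahan}, and the two forms are known
to differ in regret on unbounded domains \cite{orabona}.

\section{Blockwise Adaptive Descent on Smooth Convex Losses}

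\subsection{Algorithm and Assumptions}

Let $S=(z_1,\dots,z_n)$ be an i.i.d.\ sample. The expected and empirical risks are
\[
F(\theta)=\CE_z[f(\theta;z)],\qquad F_S(\theta)=\frac1n\sum_{i=1}^nf(\theta;z_i).
\]
Iteration $t$ uses the mini-batch loss $f_t=\sum_iw_{t,i}f(\cdot;z_i)$, where $w_{t,i}\ge0$ and
$\sum_iw_{t,i}=1$. The weights are chosen independently of $S$, and we condition on them. Let
$w=\max_i\sum_{t\le T}w_{t,i}$. For full batches, or complete passes with mini-batches of equal
size, $w=T/n$. Algorithm~\ref{alg} shows BAG \cite[Algorithm~2]{zheng} together with its
dual-averaging form, which we call lazy BAG.

\begin{algorithm}[ht]
\caption{BAG and lazy BAG.}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\eta>0$; $\epsilon>0$; $\theta_1\in\R^d$. Set $v_0=0$.
\FOR{$t=1,\dots,T$}
\STATE $g_t=\nabla f_t(\theta_t)$
\STATE $v_{t,b}=v_{t-1,b}+\|g_{t,\mG_b}\|^2/d_b$ and
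       $\alpha_{t,b}=\eta/(\sqrt{v_{t,b}}+\epsilon)$ for each $b\in[B]$
\STATE Let $P_t$ be the diagonal matrix with entry $\alpha_{t,b}$ on block $b$
\STATE $\theta_{t+1}=\theta_t-P_tg_t$ (standard update), or
       $\theta_{t+1}=\theta_1-P_t\sum_{s\le t}g_s$ (lazy update)
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as:loss}
Each $f(\cdot;z)$ is convex, $L$-smooth and $G$-Lipschitz on $\R^d$, and $f(\theta_1;z)$ does
not depend on $z$.
\end{assumption}
The last condition is a normalization. Subtracting $f(\theta_1;z)$ from the loss changes neither
the iterates nor the excess risk.

\begin{assumption}\label{as:step}
The largest possible stepsize $\alpha=\eta/\epsilon$ satisfies $\alpha\le1/L$.
\end{assumption}
Gradient descent is stable under this assumption. Any instability below is therefore caused by
adaptivity, and not by overly long steps.

\begin{definition}
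A \emph{schedule} is an array $P=(\alpha_{t,b})_{t\le T,\,b\le B}$. It has \emph{range} $\kappa$
if all entries lie in $[\alpha/\kappa,\alpha]$. It is \emph{monotone} if each $\alpha_{t,b}$ is
non-increasing in $t$. A run has range $\kappa$ if its schedule does.
\end{definition}
Every run of Algorithm~\ref{alg} has a monotone schedule of range
$1+G\sqrt{T/\min_bd_b}/\epsilon$. We take $\kappa\ge2$ throughout, and use the standard update
until Section~\ref{sec:lazy}.

\subsection{Uniform Stability}

Let $S$ and $S'$ differ in one example. Let $\theta_t$ and $\theta'_t$ be the iterates of BAG
on these samples, with the same mini-batch weights.

\begin{theorem}\label{thm:stab-up}
Suppose that Assumptions~\ref{as:loss} and~\ref{as:step} hold and both runs have range $\kappa$.
Then, for every $z$,
\[
|f(\theta_{T+1};z)-f(\theta'_{T+1};z)|\le
2\alpha G^2w\,\kappa^{B/2}\exp\!\big(5(\kappa T)^{1/3}(B\ln\kappa)^{2/3}\big).
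\]
\end{theorem}
For fixed $\kappa$ and $B\le T$, this is the bound for gradient descent multiplied by
$\exp(O(B^{2/3}T^{1/3}))$. The next theorem shows that both powers are correct.

\begin{theorem}\label{thm:stab-low}
Let $\eta,\epsilon>0$, $n\ge1$, $B\ge2$ and $T\ge CB$. There are a partition into $B$ blocks,
a loss satisfying Assumption~\ref{as:loss} with $L=1/\alpha$ and some $G>0$, and samples $S,S'$
differing in one example, such that both full-batch runs have range $2$ and, for some $z$,
\[
|f(\theta_{T+1};z)-f(\theta'_{T+1};z)|\ge
\frac{c\,\alpha G^2}{T^{3/2}}\min\Big\{1,\ \frac{\exp(cB^{2/3}T^{1/3})}{n}\Big\}.
\]
\end{theorem}
The mechanism is as follows. A smooth convex loss can turn the vector $\theta_t-\theta_t'$ by an
angle $\omega$ while shortening it by a fraction of only $O(\omega^2)$. The same step separates
the two accumulators at first order in $\omega$. The stepsizes then differ, and this pushes the
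runs apart. Over $k$ iterations in one block, the choice $\omega\approx k^{-1/3}$ gains a factor
$\exp(ck^{1/3})$. Using the blocks one after another gives the exponent $B(T/B)^{1/3}$.

\subsection{Generalization Error and Sample Complexity}

This instability passes entirely through the stepsizes, and these can be described with few
bits. Once they are fixed, the sensitivity that remains is controlled by the
\emph{amplification} of the schedule,
\[
A(P)=\max_{t\le T}\Big(\frac{\bar\alpha_t\bar\alpha_T}{\alpha^2}
\prod_{s=t+1}^T\max_b\frac{\alpha_{s-1,b}}{\alpha_{s,b}}\Big)^{1/2},
\qquad \bar\alpha_t=\max_b\alpha_{t,b}.
\]
If the stepsizes keep fixed proportions, then $A(P)\le1$. For a monotone schedule of range
$\kappa$, the product is at most
$\prod_b\alpha_{t,b}/\alpha_{T,b}\le\kappa^{B-1}\alpha/\bar\alpha_T$. Hence,
\begin{equation}\label{eq:A}
A(P)\le\kappa^{(B-1)/2}.
\end{equation}

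\begin{theorem}\label{thm:gen-up}
Suppose that Assumptions~\ref{as:loss} and~\ref{as:step} hold. Fix $n\ge3$, $A,R>0$,
$\delta\in(0,1/3]$ and an integer $K\ge\ln\kappa$. Let $N=BT\ln(K+1)+\ln(1/\delta)$. With
probability at least $1-\delta$, the following holds simultaneously for all schedules $P$ of
range $\kappa$ with $A(P)\le A$. If the standard update with schedule $P$ gives
$\|\theta_{T+1}-\theta_1\|\le R$, then
\begin{equation}\label{eq:gen}
|F(\theta_{T+1})-F_S(\theta_{T+1})|\le
CA\,\alpha G^2\Big(\frac{T\ln\kappa}{K}+wN\ln n\Big)+CGR\sqrt{\frac Nn}.
\end{equation}
If only monotone schedules are considered, one may instead take $N=BK\ln(T+1)+\ln(1/\delta)$.
\end{theorem}
The bound involves neither the dimension nor the block sizes, and $R=\alpha GT$ is always
valid. As it holds for all schedules at once, the schedule may depend on the data in any way.
Besides BAG, it thus covers the exponentially averaged variants in \cite{zheng} without
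momentum. For long runs with small mini-batches and $w=T/n$, the monotone version with
$K=\lceil n^{1/3}\ln\kappa\rceil$ gives
$\tilde O(B\kappa^{(B-1)/2}\alpha G^2T/n^{1/3})$.

Theorems~\ref{thm:stab-low} and~\ref{thm:gen-up} separate generalization from stability. Take
full batches, $B=\kappa=2$, $T=\lceil C\ln^3n\rceil$ and $K=n$. In units of $\alpha G^2$, one
example can change the loss by $1/\mathrm{polylog}(n)$, while the generalization error is
$\tilde O(1/\sqrt n)$.

Next, we show that BAG itself pays the full factor in \eqref{eq:A}.

\begin{theorem}\label{thm:gen-low}
Let $\eta,\epsilon>0$, $B\ge2$, $\kappa\ge2$, $T\ge CB^{10}\kappa^3$ and
$1\le n\le\kappa^{(B-1)/2}$. There are a partition into $B$ blocks, a data distribution, and a
nonnegative loss satisfying Assumption~\ref{as:loss} with $L=1/\alpha$ and some $G>0$, such that
with probability at least $0.99$ the full-batch run of BAG has range $\kappa$ and
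\[
F_S(\theta_{T+1})\le F(\theta_1)\le\frac{\alpha G^2}{100},
\qquad F(\theta_{T+1})\ge\frac{\alpha G^2}{5}.
\]
\end{theorem}
The training loss never increases, but the expected risk ends at least twenty times higher than
it began. In the proof, the loss first writes a signal of relative size $1/n$ that identifies
the sample. The stepsize of the block holding the signal is then made to decay by $\kappa$.
Moving the signal slowly into a block whose stepsize has not decayed multiplies it by
almost $\sqrt\kappa$. After $B-1$ such moves, it is large enough to hurt on unseen examples.

Consider full-batch BAG with $\alpha=1/L$. Say that a run \emph{overfits} if it has range
$\kappa$ and $|F(\theta_{T+1})-F_S(\theta_{T+1})|>\alpha G^2/10$. Let $n^*(B,\kappa,T)$ be the
smallest $n_0$ such that, for all $n\ge n_0$, overfitting has probability at most $1/2$ for
every dimension, partition into $B$ blocks, distribution, and loss satisfying
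Assumption~\ref{as:loss}.

\begin{corollary}\label{cor:sample}
For $B\ge2$, $\kappa\ge2$ and $T\ge CB^{10}\kappa^3$,
\[
\kappa^{(B-1)/2}\ \le\ n^*(B,\kappa,T)\ \le\ 2T^4\,\kappa^{(B-1)/2}.
\]
\end{corollary}
In particular, for fixed $\kappa$ and any such $T$ that is polynomial in $B$, we have
$(n^*)^{1/B}\to\sqrt\kappa$ as $B\to\infty$. The benefit of fewer blocks can also be seen on a
single problem.

\begin{corollary}\label{cor:merge}
In Theorem~\ref{thm:gen-low}, take $\kappa=2$, $n=\lfloor2^{(B-1)/2}\rfloor\ge3$ and the smallest
permitted $T$. Keep the loss, the distribution, $\eta$, $\epsilon$ and $T$, but merge the $B$
blocks into any $B'$ groups. With probability at least $0.99$, full-batch BAG then satisfies
\[
F(\theta_{T+1})\le\alpha G^2\Big(\frac1{100}+\frac{T^{O(B')}}{\sqrt n}\Big).
\]
The second term tends to zero as $B\to\infty$ whenever $B'=o(B/\ln B)$.
\end{corollary}

\subsection{Lazy Updates}\label{sec:lazy}

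The standard update is nonexpansive in the norm given by $P_t^{-1}$, which grows when a stepsize
decays. The lazy update is nonexpansive on the sum of gradients in the norm given by $P_t$,
which shrinks. This removes the amplification. We also consider \emph{rounded} lazy BAG, which
forms $P_t$ after rounding each $\alpha_{t,b}$ up to the nearest element of
$\{\alpha,\alpha/2,\alpha/4,\dots\}$.

\begin{theorem}\label{thm:lazy}
Suppose that Assumptions~\ref{as:loss} and~\ref{as:step} hold, and let $n,R,\delta,K$ be as in
Theorem~\ref{thm:gen-up}.
\begin{enumerate}
\item[(i)] For the lazy update, the conclusion of Theorem~\ref{thm:gen-up} holds simultaneously
for all monotone schedules of range $\kappa$, with $A$ replaced by $1$ and $T\ln\kappa/K$
replaced by $T^2\ln\kappa/K$ in \eqref{eq:gen}.
\item[(ii)] Let $N=B\lceil\log_2(1+G\sqrt T/\epsilon)\rceil\ln(T+1)+\ln(1/\delta)$. With
probability at least $1-\delta$, if rounded lazy BAG gives $\|\theta_{T+1}-\theta_1\|\le R$, then
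\[
|F(\theta_{T+1})-F_S(\theta_{T+1})|\le C\alpha G^2wN\ln n+CGR\sqrt{N/n}.
\]
\item[(iii)] For any $u\in\R^d$, let $D_b=\|(u-\theta_1)_{\mG_b}\|$. Rounded lazy BAG satisfies
\[
\sum_{t=1}^T\big(f_t(\theta_t)-f_t(u)\big)\le
\sum_{b=1}^B\Big[\frac{D_b^2}{2\eta\sqrt{d_b}}+2\eta\sqrt{d_b}\Big]\|g_{1:T,\mG_b}\|
+\frac{\|u-\theta_1\|^2}{2\alpha}+\alpha BG^2.
\]
\end{enumerate}
\end{theorem}
Part~(i), with $K=\lceil CT^2\ln\kappa\rceil$ and $R=\alpha GT$, shows that the analogue of
$n^*$ for lazy BAG is $\tilde O(BT^3)$. By Corollary~\ref{cor:sample}, the two classical forms
of Adagrad are therefore exponentially far apart in sample complexity. Part~(ii) needs no
assumption on the range. Part~(iii) matches the regret bound of \cite[Theorem~2]{zheng}, up to a
factor $2$ and terms that do not grow with $T$.

\section{Conclusion}

In this paper, we showed how the number of blocks governs the worst-case behavior of blockwise
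Adagrad on smooth convex losses. Uniform stability is lost with two blocks. Generalization
survives until there are about $2\ln n/\ln\kappa$ blocks, and much longer with lazy updates.

Several limits remain. We did not treat momentum or nonconvex losses. The constant in the
stability exponent and the polynomial factors in $T$ are not determined. The lower bounds use
full batches and one block that is much larger than the others, and the dimension in
Theorem~\ref{thm:gen-low} is at least exponential in $n$. We do not know whether blocks of equal
size behave better.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:stab-up}}

For two sequences of iterates, write $\delta_t=\theta_t-\theta'_t$ and
$e_t=\nabla f_t(\theta_t)-\nabla f_t(\theta'_t)$. The gradient of a convex $L$-smooth function
is co-coercive, so
\begin{equation}\label{eq:coco}
\langle e_t,\delta_t\rangle\ge\|e_t\|^2/L\ge\alpha\|e_t\|^2 .
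\end{equation}
As $P_t\preceq\alpha I$, expanding the square gives
\begin{equation}\label{eq:contract}
\|\delta_t-P_te_t\|_{P_t^{-1}}^2\le\|\delta_t\|_{P_t^{-1}}^2-\alpha\|e_t\|^2 .
\end{equation}
Set $P_0=\alpha I$ and $r_t^2=\max_b\alpha_{t-1,b}/\alpha_{t,b}$. Then
$\|x\|_{P_t^{-1}}\le r_t\|x\|_{P_{t-1}^{-1}}$ for all $x$.

The following lemma measures the difference between the accumulators on a suitable scale.
Primes refer to the run on $S'$.

\begin{lemma}\label{lem:acc}
If both runs have range $\kappa$, there are numbers $\lambda_t,U_t\ge0$ with $U_0=0$ and
$\sum_t\lambda_t\le2B\ln\kappa$ such that
\[
U_t\le U_{t-1}+\sqrt{2\lambda_t}\,\|g_t-g'_t\|,\qquad
\|(P_t-P'_t)g'_t\|\le2\alpha\sqrt{\lambda_t}\,U_t .
\]
\end{lemma}
\begin{proof}
Fix a block $b$. Abbreviate $v_t=v_{t,b}$ and $g=g_{t,\mG_b}$, and likewise for the other run.
Let $\rho_t=\sqrt{v_t}+\sqrt{v'_t}$ and $H_t=\rho_t+2\epsilon$. Define
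\[
\lambda_{t,b}=\frac{\|g\|^2+\|g'\|^2}{d_b\rho_tH_t},\qquad
U_{t,b}=\frac{\sqrt{d_b}\,|v_t-v'_t|}{\sqrt{\rho_tH_t}},
\]
with both equal to zero if $\rho_t=0$. Since
$v_t-v_{t-1}\le2\rho_t(\sqrt{v_t}-\sqrt{v_{t-1}})$, and the same holds for $v'$, we have
$\lambda_{t,b}\le2(H_t-H_{t-1})/H_t$. Hence,
$\sum_t\lambda_{t,b}\le2\ln(H_T/H_0)\le2\ln\kappa$.

At step $t$, the difference $v-v'$ changes by $\langle g+g',g-g'\rangle/d_b$. As $\rho_tH_t$ is
non-decreasing,
\[
U_{t,b}\le U_{t-1,b}+\sqrt{2\lambda_{t,b}}\,\|g-g'\|.
\]
Moreover,
$|\alpha_{t,b}-\alpha'_{t,b}|=(\alpha_{t,b}+\alpha'_{t,b})|v_t-v'_t|/(\rho_tH_t)$ when
$\rho_t>0$, and $\|g'\|^2\le d_b\rho_tH_t\lambda_{t,b}$. Thus,
\[
|\alpha_{t,b}-\alpha'_{t,b}|\,\|g'\|\le2\alpha\sqrt{\lambda_{t,b}}\,U_{t,b}.
\]
The lemma follows with $\lambda_t=\max_b\lambda_{t,b}$ and $U_t^2=\sum_bU_{t,b}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab-up}]
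Write $g_t-g'_t=e_t+\xi_t$. The term $\xi_t$ comes from the replaced example, so
$\sum_t\|\xi_t\|\le2Gw$. We have
\[
\delta_{t+1}=\delta_t-P_te_t-P_t\xi_t-(P_t-P'_t)g'_t .
\]
Let $|x|_t=\|x\|_{P_t^{-1}}/\sqrt\alpha$. Then
$\|x\|/\alpha\le|x|_t\le\sqrt\kappa\|x\|/\alpha$ and $|P_tx|_t\le\|x\|$. For $\mu>0$, define
\[
V_t^2=|\delta_{t+1}|_t^2+\mu^2U_t^2,\qquad V_0=0.
\]
By \eqref{eq:contract}, $|\delta_t-P_te_t|_t^2\le|\delta_t|_t^2-\|e_t\|^2$, and in particular
$\|e_t\|\le|\delta_t|_t$. We also have
$2\mu^2\sqrt{2\lambda_t}\,U_{t-1}\|e_t\|\le\|e_t\|^2+2\mu^4\lambda_tU_{t-1}^2$. Together, these give
\begin{align*}
|\delta_t-P_te_t|_t^2+\mu^2\big(U_{t-1}+\sqrt{2\lambda_t}\|e_t\|\big)^2
&\le(1+2\mu^2\lambda_t)\big(|\delta_t|_t^2+\mu^2U_{t-1}^2\big)\\
&\le(1+2\mu^2\lambda_t)\,r_t^2V_{t-1}^2 ,
\end{align*}
where we used $r_t\ge1$. By Lemma~\ref{lem:acc} and the triangle inequality in $\R^2$,
\[
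\hat V_t:=\big(|\delta_t-P_te_t-P_t\xi_t|_t^2+\mu^2U_t^2\big)^{1/2}
\le\sqrt{1+2\mu^2\lambda_t}\,\big(r_tV_{t-1}+\|\xi_t\|\big).
\]
The remaining term satisfies
$|(P_t-P'_t)g'_t|_t\le2\sqrt{\kappa\lambda_t}\,U_t\le2\sqrt{\kappa\lambda_t}\,\hat V_t/\mu$. Hence,
\[
V_t\le\exp\big(\mu^2\lambda_t+2\sqrt{\kappa\lambda_t}/\mu\big)\big(r_tV_{t-1}+\|\xi_t\|\big).
\]
Let $\Lambda=2B\ln\kappa$. Since $\prod_tr_t\le\kappa^{B/2}$ and
$\sum_t\sqrt{\lambda_t}\le\sqrt{T\Lambda}$,
\[
V_T\le2Gw\,\kappa^{B/2}\exp\big(\mu^2\Lambda+2\sqrt{\kappa T\Lambda}/\mu\big).
\]
With $\mu=(\kappa T/\Lambda)^{1/6}$, the exponent is
$3(\kappa T)^{1/3}\Lambda^{2/3}\le5(\kappa T)^{1/3}(B\ln\kappa)^{2/3}$. Finally,
$\|\delta_{T+1}\|\le\alpha V_T$ and $f$ is $G$-Lipschitz.
\end{proof}

\section{Proof of Theorem~\ref{thm:stab-low}}

In both lower bounds, we take $\eta=\epsilon=\alpha=1$ and $\theta_1=0$. This loses no
generality. With parameters $\eta,\epsilon$ and the loss $\eta\epsilon f(\theta/\eta;z)$, the
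iterates are multiplied by $\eta$ and the range is unchanged. The smoothness constant is divided
by $\alpha$, and both the losses and $\alpha G^2$ are multiplied by $\eta\epsilon$.

We first prescribe the gradients fed to BAG, and then find a loss that produces them. The next
lemma joins a sequence of convex functions into a single smooth one. It uses an extra
coordinate $x$, which we call the \emph{clock}.

\begin{lemma}\label{lem:clock}
Split $[T]$ into $J$ consecutive nonempty phases, and let $j(t)$ be the phase containing $t$.
Let $\phi_1=0,\phi_2,\dots,\phi_J$ be convex and $\Gamma$-Lipschitz. For $\ell$ in a finite set,
let $\vartheta^\ell_t$ and $g^\ell_t$ be vectors with $\vartheta_1^\ell=0$, and put
$p_t^\ell=\vartheta_t^\ell-4g_t^\ell$. Suppose that
\begin{enumerate}
\item[(a)] $g_t^\ell\in\partial\phi_{j(t)}(p_t^\ell)$ for all $t,\ell$;
\item[(b)] $|\phi_j(p_{t+1}^\ell)-\phi_j(p_t^{\ell'})|\le\Gamma^2$ for all $j,\ell,\ell'$ and $t<T$.
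\end{enumerate}
Let $\gamma_j=(J+12-j)\Gamma$, $x_1=0$ and $x_{t+1}=x_t-a_t\gamma_{j(t)}$, with any
$a_t\in[1/2,1]$. Then there is a convex, $\frac14$-smooth and $(J+12)\Gamma$-Lipschitz function
$\Phi\ge0$ such that
\[
\nabla\Phi(x_t,\vartheta_t^\ell)=(\gamma_{j(t)},g_t^\ell)\ \text{ for all }t,\ell,
\qquad \Phi(0)\le(T+2)\gamma_1^2 .
\]
\end{lemma}
\begin{proof}
Let $q_t=x_t-4\gamma_{j(t)}$. Since $\gamma_j\ge12\Gamma$, we have
$2\Gamma\le q_t-q_{t+1}\le\gamma_1$. For constants $c_j$ to be chosen, let
\[
M_j(x,\vartheta)=\gamma_jx+\phi_j(\vartheta)+c_j,\qquad
E_j(t,\ell)=(M_{j+1}-M_j)(q_t,p_t^\ell).
\]
By (b), $E_j(t+1,\ell)-E_j(t,\ell')\ge\Gamma(q_t-q_{t+1})-2\Gamma^2\ge0$ for all $\ell,\ell'$.
We can therefore choose $c_{j+1}-c_j$ so that $E_j(t,\ell)\le0$ when $j(t)\le j$, and
$E_j(t,\ell)\ge0$ when $j(t)>j$. Then $M_{j(t)}$ is a largest one among $M_1,\dots,M_J$ at the
point $(q_t,p_t^\ell)$. Choose $c_1$ so that $\min_{t,\ell}M_{j(t)}(q_t,p_t^\ell)=0$, and let
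$M=\max\{0,M_1,\dots,M_J\}$. By (a), $(\gamma_{j(t)},g_t^\ell)\in\partial M(q_t,p_t^\ell)$.

Let $\Phi(\theta)=\min_{\theta'}\{M(\theta')+\|\theta-\theta'\|^2/8\}$ be the Moreau envelope of
$M$. It is nonnegative, convex and $\frac14$-smooth, and it inherits the Lipschitz constant of
$M$. At $\theta=(x_t,\vartheta_t^\ell)$, the point $\theta'=(q_t,p_t^\ell)$ satisfies the
optimality condition $(\theta-\theta')/4\in\partial M(\theta')$. Hence,
$\nabla\Phi(\theta)=(\theta-\theta')/4=(\gamma_{j(t)},g_t^\ell)$.

Finally, $g_1^\ell=0$, so $\Phi(0)=M_1(q_1,0)+2\gamma_1^2$. For some $t$ and $\ell$, we have
$0=M(q_t,p_t^\ell)\ge M_1(q_t,p_t^\ell)\ge M_1(q_1,0)-T\gamma_1^2$. This bounds $\Phi(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab-low}]
Let $k=\lfloor(T-1)/(B-1)\rfloor-1$, which exceeds any given constant when $C$ is large. Set
\[
\sigma=\frac1{2\sqrt k},\qquad\omega=\frac1{32k^{1/3}},\qquad
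\lambda=32\omega^2=\frac{1}{32k^{2/3}},
\]
so that $\sigma^2\omega=8\lambda^2$. Blocks $1,\dots,B-1$ have dimension $2$. Block $B$ contains
the clock, a coordinate $u$, and enough unused coordinates to keep $v_{T,B}\le1$. This is
possible because the bounds on the gradients below do not depend on $d_B$.

For $z\in\{-1,0,1\}$, the loss will be $f(\theta;z)=\Phi(\theta)+z\sigma u/2$. Take
$S=(1,0,\dots,0)$ and $S'=(-1,0,\dots,0)$. The data then add $\pm\sigma/(2n)$ to the
$u$-coordinate of the gradient.

\emph{Prescribed gradients.} Outside the clock, we prescribe the gradient of $\Phi$ in the form
$\bar g+\nu$ for the run on $S$, and $\bar g-\nu$ for the run on $S'$. In the first step,
$\bar g=\nu=0$. Then, for each $b=1,\dots,B-1$, we make one transfer step followed by $k$ growth
steps. Let $y$ be the \emph{active part} of $\theta_t-\theta'_t$. This is its $u$-coordinate at
first, and its part in block $b$ after the transfer to block $b$. Let $Y=\|y\|$ and $e=y/Y$.
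\begin{itemize}
\item \emph{Transfer to block $b$.} Take $\bar g=0$ and $\nu=Y(e-\tilde e)/16$, where $\tilde e$
is a unit vector in block $b$.
\item \emph{Growth.} Take $\bar g=\sigma(e+e^\perp)$ and $\nu=Y(16\omega^2e+\omega e^\perp)$,
where $e^\perp$ is a unit vector in block $b$ orthogonal to $e$.
\end{itemize}
As soon as $Y>\sigma$, or when all these steps are done, take $\bar g=\nu=0$ for the rest of the
run.

All the vectors $\bar g\pm\nu$ have norm at most $3\sigma/2$. A block $b<B$ has a nonzero
gradient in at most $k+2$ steps, so its accumulators stay below $9(k+2)\sigma^2/8\le1$. Both
runs thus have range $2$. In block $B$, the two gradients differ only in the sign of the
$u$-coordinate. The runs therefore share the stepsizes of block $B$ and the positions of the clock.

\emph{Growth of the difference.} After the first step, $\sigma/(2n)\le Y\le\sigma$. A transfer
multiplies $Y$ by at least $1/16$, and leaves the two accumulators of the new block equal.

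Consider a growth step in block $b$. Let $W=v_b-v_b'$ be the difference between the accumulators
before the step. Mark values after the step with a plus sign, and let $a,a'$ be the stepsizes
used. Since $d_b=2$,
\[
W^+=W+2\langle\bar g,\nu\rangle\ge W+2\sigma\omega Y .
\]
In particular, $W$ stays nonnegative. Both accumulators are at most $1$, so $a'-a\ge W^+/8\ge W/8$.
As $y^+=y+(a'-a)\bar g-(a+a')\nu$, we obtain
\[
Y^+\ge\langle y^+,e\rangle\ge(1-\lambda)Y+\sigma W/8 .
\]
Let $Z=Y+\sigma W/(8\lambda)$. The last two displays and $\sigma^2\omega=8\lambda^2$ give
$Z^+\ge(1+\lambda)Z$ and $Y^+\ge\lambda Z$. For large $k$, one transfer and $k$ growth steps
therefore multiply $Y$ by at least $\lambda(1+\lambda)^{k-1}/16\ge\exp(k^{1/3}/64)$. Since
$(B-1)k^{1/3}\ge cB^{2/3}T^{1/3}$, and the active part is frozen once we stop,
\begin{equation}\label{eq:dist}
\|\theta_{T+1}-\theta'_{T+1}\|\ge\frac\sigma2\min\big\{1,\exp(cB^{2/3}T^{1/3})/n\big\}.
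\end{equation}

\emph{Construction of the loss.} In every step,
$\langle\nu,\theta_t-\theta'_t\rangle\ge8\|\nu\|^2$. In a transfer, both sides equal $Y^2/16$,
because the new block has not yet moved. In a growth step, the left side is $16\omega^2Y^2$ and
$\|\nu\|^2\le2\omega^2Y^2$. Let $p_t,p'_t$ be the points of Lemma~\ref{lem:clock} for the two
runs, and $\bar p_t$ their midpoint. The inequality says that $\langle\nu,p_t-p'_t\rangle\ge0$.
So condition (a) holds with one phase per step and
\[
\phi_t(\vartheta)=\langle\bar g,\vartheta\rangle+|\langle\nu,\vartheta-\bar p_t\rangle| .
\]
These functions are $3\sigma/2$-Lipschitz, and all $p_t,p'_t$ have norm at most $8\sigma T$.
Condition (b) thus holds with $\Gamma=5\sigma\sqrt T$. Take the clock gradients and $\Phi$ from
Lemma~\ref{lem:clock}, with $a_t=\alpha_{t,B}$. By induction on $t$, the true runs of BAG are
the prescribed ones.

The loss is $G$-Lipschitz with $G=C\sigma T^{3/2}$. Add one more example $z^*$, whose loss is
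affine with value $\Phi(0)$ at the origin and slope $G$ in the direction of
$\theta_{T+1}-\theta'_{T+1}$. Then \eqref{eq:dist} gives the claim for $z=z^*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gen-up}}

\begin{lemma}[{\cite[Corollary~8]{bkz}}]\label{lem:bkz}
Suppose that the loss of a deterministic algorithm takes values in an interval of length $M$,
and that replacing one training example changes its loss on any $z$ by at most $\gamma$. For
$n\ge3$ and $\delta\le1/3$, with probability at least $1-\delta$ its output $\theta$ satisfies
\[
|F(\theta)-F_S(\theta)|\le C\gamma\ln n\,\ln(1/\delta)+CM\sqrt{\ln(1/\delta)/n}.
\]
\end{lemma}

\begin{lemma}\label{lem:perturb}
Fix a schedule $P$ with entries in $(0,\alpha]$. Starting from $\theta_1=\theta_1'$, generate
$\theta_t$ and $\theta'_t$ with this schedule from the gradients $g_t=\nabla f_t(\theta_t)$ and
$g'_t=\nabla f_t(\theta'_t)-\xi_t$.
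\begin{enumerate}
\item[(a)] For the standard update, $\|\delta_{T+1}\|\le\alpha A(P)\sum_t\|\xi_t\|$.
\item[(b)] For the lazy update and monotone $P$, $\|\delta_{T+1}\|\le\alpha\sum_t\|\xi_t\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:contract},
$\|\delta_{t+1}\|_{P_t^{-1}}\le r_t\|\delta_t\|_{P_{t-1}^{-1}}+\sqrt{\bar\alpha_t}\|\xi_t\|$.
Unroll this, and use $\|\delta_{T+1}\|\le\sqrt{\bar\alpha_T}\|\delta_{T+1}\|_{P_T^{-1}}$.

(b) Let $m_t=\sum_{s\le t}(g_s-g'_s)$, so that $\delta_t=-P_{t-1}m_{t-1}$. By \eqref{eq:coco},
\[
\|m_{t-1}+e_t\|_{P_{t-1}}^2=\|m_{t-1}\|_{P_{t-1}}^2-2\langle\delta_t,e_t\rangle
+\|e_t\|_{P_{t-1}}^2\le\|m_{t-1}\|_{P_{t-1}}^2 .
\]
As $P_t\preceq P_{t-1}$, we get $\|m_t\|_{P_t}\le\|m_{t-1}\|_{P_{t-1}}+\sqrt\alpha\|\xi_t\|$.
Sum over $t$, and use $\|\delta_{T+1}\|\le\sqrt\alpha\|m_T\|_{P_T}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen-up}]
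Group the schedules under consideration into cells, according to the integers
\[
\lfloor K\ln(\alpha/\alpha_{t,b})/\ln\kappa\rfloor\in\{0,\dots,K\}.
\]
There are at most $(K+1)^{BT}$ cells. For monotone schedules there are at most $(T+1)^{BK}$,
since a cell is determined by when, if ever, each block reaches each level. From each nonempty
cell, choose one schedule $\hat P$ independently of $S$.

Let $\theta^P(S)$ be the output with schedule $P$, and let $\Pi$ be the projection onto the ball
of radius $R$ around $\theta_1$. By Lemma~\ref{lem:perturb}(a), the algorithm
$S\mapsto\Pi\theta^{\hat P}(S)$ satisfies Lemma~\ref{lem:bkz} with $\gamma=2A\alpha G^2w$ and
$M=2GR$. By a union bound, with probability at least $1-\delta$ all these algorithms have
generalization error at most $CA\alpha G^2wN\ln n+CGR\sqrt{N/n}$.

Now let $P$ lie in the cell of $\hat P$. The run with $\hat P$ is a run with $P$ in which each
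gradient is multiplied by $P_t^{-1}\hat P_t$. The resulting gradient errors have norm at most
$(\kappa^{1/K}-1)G\le2G\ln\kappa/K$. If $\theta^P(S)$ lies in the ball, then
Lemma~\ref{lem:perturb}(a) gives
\[
\|\theta^P(S)-\Pi\theta^{\hat P}(S)\|\le\|\theta^P(S)-\theta^{\hat P}(S)\|
\le2A\alpha GT\ln\kappa/K .
\]
Since $F-F_S$ is $2G$-Lipschitz, \eqref{eq:gen} follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:gen-low}}

\begin{proof}
Recall that $\eta=\epsilon=\alpha=1$ and $\theta_1=0$.

\emph{Data and coordinates.} Let $z$ be uniform on $[100n^2]$, and let $\mS$ be the family of
$n$-element subsets of $[100n^2]$. With probability at least $0.99$, the examples are distinct.
We work on this event and regard $S$ as an element of $\mS$.

Every block $b$ has a signal coordinate $y_{b,Q}$ for each $Q\in\mS$. A block $b<B$ has one more
coordinate $u_b$, so its size is $d_0=|\mS|+1$. Block $B$ also contains a vector
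$s\in\R^{100n^2}$, the clock, and unused coordinates.

\emph{Parameters.} Let
\[
m=4B,\quad\omega=\frac{\pi}{2m}<\frac15,\quad\tau=\frac{\omega}{1100},\quad
J=2+(B-1)(m+1)\le4B^2,\quad k=\Big\lfloor\frac TJ\Big\rfloor .
\]
Taking $C$ large makes $k/(B^8\kappa^3)$ as large as we need. Define
\[
Y=Y_B=\frac\tau6\sqrt{\frac{kd_0}{\kappa}},\qquad
R_b=\sqrt\kappa\,Y_b,\qquad Y_{b+1}=(1-\omega^2)^mR_b\quad(b<B).
\]
Since $(1-\omega^2)^{mB}\ge1-\pi^2/16>1/3$,
\begin{equation}\label{eq:scales}
R_b\le3Y_{b+1},\qquad R_b\le3Y,\qquad Y_1\le3Y\kappa^{-(B-1)/2}\le3Y/n .
\end{equation}
Let $q=Y_1/k$, $\rho=2nq\le6Y/k$ and $r=(\kappa-1-\tau)\sqrt{d_0/k}$. For $b<B$, define the
points of a planar spiral and its chords:
\[
\zeta_{b,i}=R_b(1-\omega^2)^i(\cos i\omega,\sin i\omega)\quad(0\le i\le m),\qquad
\Delta_{b,i}=\zeta_{b,i}-\zeta_{b,i+1}\quad(0\le i<m).
\]
Then $\|\Delta_{b,i}\|\le2\omega R_b$ and $\sum_i\|\Delta_{b,i}\|\le\pi R_b$. Using
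$\|\zeta_{b,i}\|\ge R_b/3$ and $\cos\omega\ge1-\omega^2/2$, we also have
\begin{equation}\label{eq:margin}
\langle\Delta_{b,i},\zeta_{b,i+1}\rangle
=\|\zeta_{b,i}\|^2(1-\omega^2)(\cos\omega-1+\omega^2)\ge\omega^2R_b^2/20 .
\end{equation}

\emph{Phases.} There are $J$ phases. The first has $T-(J-1)k\ge k$ steps, and each of the others
has $k$ steps. Their functions are as follows.
\begin{itemize}
\item \emph{Collect.} $\phi=0$.
\item \emph{Decode.} $\phi=\max_{Q\in\mS}\{\frac\rho n\langle1_Q,s\rangle-q\,y_{1,Q}\}$.
\item For $b=1,\dots,B-1$ in order, one \emph{brake} phase with $\phi=ru_b$, followed by
$m$ \emph{turn} phases with
\[
\phi=\frac1k\max_{Q\in\mS}\big\langle\Delta_{b,i},(\sqrt\kappa\,y_{b,Q},\,y_{b+1,Q})\big\rangle,
\qquad i=0,\dots,m-1 .
\]
\end{itemize}
All of them are $G_0$-Lipschitz, where $G_0=\kappa\sqrt{d_0/k}=6\kappa^{3/2}Y/(\tau k)$. Let
$\Gamma=4G_0$.

For each $S\in\mS$, we feed BAG the sum of three terms. The first is the clock gradient
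$\gamma_{j(t)}$ of Lemma~\ref{lem:clock}. The second, denoted $g_t^S$, is the gradient of the
linear piece with $Q=S$ in the current $\phi$, or of $\phi$ itself if it is linear. The third is
the data term $-\frac\rho n1_S$ in the coordinates $s$. In this run, $y_{b,Q}=0$ whenever
$Q\ne S$, and the stepsizes do not depend on $S$.

\emph{Stepsizes.} Choose $d_B$ so large that $v_{T,B}\le\tau^2$. In a turn phase,
$\|g_t^S\|\le2\sqrt\kappa\,\omega R_b/k\le6\sqrt\kappa\,\omega Y/k$. Each block takes part in at
most $2m$ turn phases. So, outside its brake phase, the squared gradient norms in a block $b<B$
sum to at most
\[
kq^2+72m\omega^2\kappa Y^2/k\le36\kappa Y^2/k=\tau^2d_0 ,
\]
where we used $kq^2\le9Y^2/k$ and $m\omega^2\le\pi^2/32$. The brake phase adds
$(\kappa-1-\tau)^2$ to the accumulator. Hence, $1/\alpha_{t,b}$ lies in $[1,1+\tau]$ before the
brake, and in $[\kappa-\tau,\kappa]$ after it. The run has range $\kappa$. Call $1$ and
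$1/\kappa$ the \emph{nominal} stepsizes before and after the brake, with block $B$ always having
nominal stepsize $1$. Whenever a signal coordinate moves, its stepsize is within a factor
$1\pm\tau$ of the nominal one.

\emph{Positions.} With nominal stepsizes, the decode phase would bring $y_{1,S}$ to $Y_1$. In
turn phase $(b,i)$, the point $\zeta=(\sqrt\kappa\,y_{b,S},y_{b+1,S})$ would then move along the
chord from $\zeta_{b,i}$ to $\zeta_{b,i+1}$. After $m$ such phases, we would have
$y_{b+1,S}=Y_{b+1}$.

The gradients are prescribed in advance. So each signal coordinate differs from its nominal
value by at most $\tau$ times the nominal distance it has traveled. Before the turns of index
$b$, this distance is at most $3\pi Y_b$ for $y_{b,S}$, by \eqref{eq:scales}. During these turns,
the two coordinates of $\zeta$ thus have errors at most $4\pi\tau R_b$ and $\pi\tau R_b$. It
follows that $\zeta$ stays within $13\tau R_b$ of the current chord, and that at the end
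\begin{equation}\label{eq:final}
y_{B,S}\ge(1-3\pi\tau)Y\ge0.99\,Y .
\end{equation}

\emph{Conditions of Lemma~\ref{lem:clock}.} Let $p_t^S$ be the iterate without its clock
coordinate, minus $4g_t^S$. Condition (a) is immediate in the collect and brake phases. In the
other phases, we must show that $Q=S$ attains the maximum at $p_t^S$.

In the decode phase, the $s$-part of $g_t^S$ cancels the data term. So $s=\sigma1_S/n$
throughout this phase, for some $\sigma\ge k\rho/2$. At $p_t^S$, the $s$-part is
$(\sigma-4\rho)1_S/n$, and the coordinate $y_{1,S}$ is at most $(k+4)q$. For $Q\ne S$, we have
$|Q\cap S|\le n-1$. Piece $S$ therefore exceeds piece $Q$ by at least
\[
\rho(\sigma-4\rho)/n^2-(k+4)q^2\ge(k-20)q^2\ge0 .
\]

In turn phase $(b,i)$, the pieces with $Q\ne S$ vanish at $p_t^S$. Piece $S$ has value
$\langle\Delta_{b,i},\zeta\rangle/k-4\|g_t^S\|^2$. On the chord,
$\langle\Delta_{b,i},\cdot\rangle$ is smallest at $\zeta_{b,i+1}$. By \eqref{eq:margin}, the
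value is at least
\[
\frac{\omega^2R_b^2}{k}\Big(\frac1{20}-\frac{26\tau}{\omega}-\frac{16\kappa}{k}\Big),
\]
which is nonnegative for $k\ge640\kappa$. This proves (a).

For (b), note that a permutation of $[100n^2]$ permutes the coordinates of $s$ and the signal
coordinates. It preserves every $\phi_j$, and maps the run for $S$ to the run for the image of
$S$. Hence, $\phi_j(p_t^S)$ does not depend on $S$. Outside the clock, one step moves the iterate
by at most $G_0+\rho\le2G_0$, so it moves $p_t^S$ by at most $10G_0$. Each $\phi_j$ then changes
by at most $10G_0^2\le\Gamma^2$. Lemma~\ref{lem:clock}, with $a_t=\alpha_{t,B}$, now gives one
function $\Phi$ that serves all $S\in\mS$.

\emph{The loss.} Let $\psi:\R\to[0,\infty)$ vanish on $[\rho T+4\rho,\infty)$, and let $\psi'$
equal $-\rho$ on $(-\infty,\rho T]$ and rise linearly to $0$ in between. Then $\psi$ is convex
and $\frac14$-smooth, with $\psi(0)=(T+2)\rho^2$. Let $\chi(a)=a^2/4$ for $0\le a\le Y$, and
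$\chi(a)=Y(2a-Y)/4$ for $a\ge Y$. Define
\[
f(\theta;z)=\Phi(\theta)+\psi(s_z)+\chi\Big(\big\|(y_{B,Q})_{Q\in\mS:\,z\notin Q}\big\|\Big).
\]
This loss is nonnegative, convex and $1$-smooth. Its value at the origin does not depend on $z$.
Since $T\le2Jk$,
\[
f(0;z)\le(T+2)(\gamma_1^2+\rho^2)=O(J^3kG_0^2)=O(B^8\kappa^3Y^2/k).
\]
For large $C$, this is at most $Y^2/100$, and the Lipschitz constant is at most
$(J+12)\Gamma+\rho+Y/2\le Y$. We take $G=Y$.

Consider the prescribed run for $S$ and any $z\in S$. The argument of $\chi$ is zero, because
only $y_{B,S}$ can be nonzero among the signal coordinates of block $B$. Also $s_z\le\rho T$, so
the terms $\psi(s_z)$ contribute exactly $-\frac\rho n1_S$ to $\nabla F_S$. By induction on $t$,
the true run of BAG is the prescribed one.

As $F_S$ is $1$-smooth and $P_t\preceq I$, the training loss never increases. Hence,
$F_S(\theta_{T+1})\le F_S(0)=F(0)\le G^2/100$. A fresh example lies outside $S$ with probability
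at least $0.99$. By \eqref{eq:final}, its loss is then at least $\chi(0.99Y)$. Thus,
$F(\theta_{T+1})\ge0.99^3Y^2/4\ge G^2/5$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sample}}
\begin{proof}
Let $A=\kappa^{(B-1)/2}$. Theorem~\ref{thm:gen-low} with $n=\lfloor A\rfloor$ gives the lower
bound. For the upper bound, let $n\ge AT^4$. By \eqref{eq:A}, we can apply
Theorem~\ref{thm:gen-up} with this $A$, and with $K=\lceil AT^2\rceil$, $R=\alpha GT$, $w=T/n$
and $\delta=1/3$. Since $B\le T^{1/10}$ and $\kappa\le T$, we have $N=O(T^{3/2})$ and
\[
\frac{\ln n}{n}\le\frac{\ln(AT^4)}{AT^4}=O\Big(\frac{1}{AT^{7/2}}\Big).
\]
In units of $\alpha G^2$, the three terms in \eqref{eq:gen} are $O(\ln T/T)$, $O(1/T)$ and
$O(T^{-1/4})$. Their sum is below $1/10$ when $C$ is large.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:merge}}
\begin{proof}
We keep the normalization $\eta=\epsilon=1$. Every merged block has size at least $d_0$, and
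$G=Y$. So every run has range $1+Y\sqrt{T/d_0}\le T$. Apply Theorem~\ref{thm:gen-up} with $B'$
blocks, range $T$, $A=T^{(B'-1)/2}$, $K=\lceil n\ln T\rceil$, $R=\alpha GT$ and $\delta=0.01$.
As $\ln n\le B\le T$, the generalization error is at most $\alpha G^2T^{O(B')}/\sqrt n$. The
training loss still never increases, so it is at most $\alpha G^2/100$. The last claim follows
from $\ln T=O(\ln B)$ and $\ln n=\Theta(B)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lazy}}
\begin{proof}
(i) Follow the proof of Theorem~\ref{thm:gen-up}. By Lemma~\ref{lem:perturb}(b), each chosen
schedule now has $\gamma=2\alpha G^2w$. Only the comparison within a cell changes. Let
$\hat\theta_t$ and $\hat g_t$ be the iterates and gradients under $\hat P$, and set
$\theta'_{t+1}=\theta_1-P_t\sum_{s\le t}\hat g_s$. Then
$\|\theta'_t-\hat\theta_t\|\le2\alpha GT\ln\kappa/K$. By smoothness and $\alpha L\le1$, the
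sequence $\theta'_t$ is a lazy run under $P$ with gradient errors at most $2GT\ln\kappa/K$.
Lemma~\ref{lem:perturb}(b) and the triangle inequality give
$\|\theta_{T+1}-\hat\theta_{T+1}\|\le4\alpha GT^2\ln\kappa/K$.

(ii) The rounded schedule is monotone. Its entries have the form $\alpha2^{-j}$ with
$0\le j\le K_0$, where $K_0=\lceil\log_2(1+G\sqrt T/\epsilon)\rceil$. There are at most
$(T+1)^{BK_0}$ such schedules. Apply Lemmas~\ref{lem:bkz} and~\ref{lem:perturb}(b) to the
projected output of each one, and take a union bound.

(iii) We use the standard argument for dual averaging \cite{mcmahan}. Here $P_t$ contains the
rounded stepsizes, while $\alpha_{t,b}$ denotes the unrounded ones, with $\alpha_{0,b}=\alpha$.
Let $m_t=\sum_{s\le t}g_s$ and $\Psi_t=\frac12\|m_t\|_{P_t}^2$. Since $P_t\preceq P_{t-1}$,
\[
\Psi_t\le\Psi_{t-1}-\langle g_t,\theta_t-\theta_1\rangle+\tfrac12\|g_t\|_{P_{t-1}}^2 .
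\]
Sum over $t$, and add $-\langle m_T,u-\theta_1\rangle\le\Psi_T+\frac12\|u-\theta_1\|_{P_T^{-1}}^2$.
Rounding increases a stepsize by a factor between $1$ and $2$. By convexity, the regret is
therefore at most
\[
\sum_b\frac{D_b^2}{2\alpha_{T,b}}+\sum_b\sum_t\alpha_{t-1,b}\|g_{t,\mG_b}\|^2 .
\]
In the first sum, $1/\alpha_{T,b}=\|g_{1:T,\mG_b}\|/(\eta\sqrt{d_b})+1/\alpha$. In the second,
replacing $\alpha_{t-1,b}$ by $\alpha_{t,b}$ costs at most $\alpha G^2$ per block, by
telescoping. Finally,
\[
\sum_t\alpha_{t,b}\|g_{t,\mG_b}\|^2\le2\eta d_b\sum_t\big(\sqrt{v_{t,b}}-\sqrt{v_{t-1,b}}\big)
=2\eta\sqrt{d_b}\,\|g_{1:T,\mG_b}\| .\qedhere
\]
\end{proof}

\end{document}
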